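# A Threshold in the Number of Parents for Augmented Naive Bayes under Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmented Naive Bayes with $k$ parents per node cannot represent a function that contains a $(k+2)$-XOR. Much less is known about what $k$ parents are enough for. We answer this question, up to logarithmic factors, for signs of polynomials of fixed degree $d\ge2$ in $n$ nominal attributes. Error is measured in the worst case over these functions and over product distributions.

If $k=o(n^{1-1/d})$, the best achievable error tends to $1/2$. If $k$ lies between a constant times $(n^{d-1}\log n)^{1/d}$ and $n/4$, the error is $\sqrt{n^{d-2}/k^{d-1}}$, up to a polylogarithmic factor. Networks without V-structures need linearly many parents to guarantee any fixed advantage over guessing. We also give bounds for arbitrary concepts with noisy attributes under product distributions, and show that deleting irrelevant attributes can raise the number of parents needed for small error from logarithmic to nearly linear. All results concern the best choice of probability tables, not tables estimated from frequencies.

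## 1. Introduction

A classifier labels an example $x=(x_1,\dots,x_n)$ as $+$ or $-$, which we identify with $\pm1$. Here $x_i$ is the value of a nominal attribute $A_i$. Each attribute has a finite set of at least two values, and we put no bound on the size of this set.

In Augmented Naive Bayes (ANB), the class points to every attribute, and the attributes form a directed acyclic graph. Write $pa(i)$ for the parents of $A_i$ other than the class, and call $\{i\}\cup pa(i)$ the *family* of $A_i$. We take all table entries to be positive. The log-odds of the two classes is then

$$\Lambda(x)=\log\frac{p(+)}{p(-)}+\sum_{i=1}^n g_i(x_i,x_{pa(i)}),\qquad g_i=\log\frac{p(x_i\mid x_{pa(i)},+)}{p(x_i\mid x_{pa(i)},-)}.\tag{1}$$

The network predicts $\operatorname{sgn}\Lambda(x)$, where $\operatorname{sgn}0=+1$. It is a *$k$-ANB* if no attribute has more than $k$ parents. Naive Bayes has $k=0$, and Tree Augmented Naive Bayes (TAN) has $k=1$ (Friedman et al., 1997). A *V-structure* is a pair of non-adjacent attributes with a common child.

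Zhang and Ling (2001) measured a target function by its *order*, the size of the largest XOR it contains. They conjectured that a $k$-ANB represents only functions of order at most $k+1$, and later proved this (Ling & Zhang, 2002). They also asked for a bound in the other direction, saying what ANB is guaranteed to learn, and for a treatment of noise.

Later work described these classifiers by polynomials. Jaeger (2003) related a hierarchy of probabilistic classifiers to polynomial separability. Nakamura et al. (2005) bounded the dimension of the linear spaces in which a given network can be embedded. Roos et al. (2005) showed that a network without V-structures is equivalent to logistic regression on its families, and that this equivalence can fail for other networks. The closest work to ours is that of Varando et al. (2015). They gave polynomials for the decision functions of every structure, with an exact characterization when there are no V-structures.

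These results start from a structure. Suppose that we start instead from a target, such as the sign of a quadratic polynomial in which every pair of attributes interacts. Its order is at most 2, so the XOR bound allows a TAN. Drawing one arc for each interaction uses $n-1$ parents. We know of no earlier result that approximates all such targets with $o(n)$ parents.

We show that the true requirement, in the worst case over product distributions, is about $\sqrt n$ parents for quadratic targets and about $n^{1-1/d}$ for targets of degree $d$. The transition is abrupt. When $k$ grows by little more than a factor $(\log n)^{1/d}$, the error falls from nearly $1/2$ to $n^{-1/(2d)+o(1)}$. We also determine the rate at which it falls afterwards.

The saving comes from V-structures. Zhang and Ling discuss an example in which observing a common child couples its parents, and note that this does not let the network represent a larger XOR. We show that the same effect lets a network carry many more interactions than it has arcs. As in their paper, learnability refers to what some choice of structure and tables can achieve.

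Section 2.1 defines our measures. Section 2.2 treats Naive Bayes, TAN and other structures that cover few interactions. Section 2.3 gives the construction for general ANB, and Section 2.4 proves it nearly optimal. Section 2.5 treats noise, and Section 3 lists what remains open.

## 2. Learnability with a Limited Number of Parents

We ask two things in this section. How many parents does ANB need before it can approximate every target of a given complexity? How accurate can it be with more?

Throughout, $d$ is fixed and $n$ tends to infinity. Implied constants may depend on $d$ and on other parameters declared fixed, but never on the numbers of attribute values.

### 2.1 Complexity Measure

**Definition 1** *A score is a real function of the example. It has degree at most $d$ if it is a sum of terms, each depending on at most $d$ attributes. A nominal function has degree at most $d$ if it is the sign of such a score.*

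On binary attributes these are the polynomial threshold functions of degree $d$.

**Definition 2** *Let*
$$\mathcal E_d(n,k)=\sup_{\mu,f}\ \inf_{\Lambda}\ \Pr_{x\sim\mu}[\operatorname{sgn}\Lambda(x)\ne f(x)].$$
*The supremum is over all product distributions $\mu$ on $n$ nominal attributes and all functions $f$ of degree at most $d$. The infimum is over all $k$-ANBs on these attributes.*

Here $\mu$ is the distribution of unlabelled examples. Given the class $f(x)$, the attributes are in general dependent. A constant classifier shows that $\mathcal E_d(n,k)\le1/2$.

The following lemma is the XOR obstruction of Ling and Zhang (2002), stated for groups of attributes. It shows in particular that order never exceeds degree.

**Lemma 1** *Take $m$ disjoint groups of attributes and two assignments to each group, and fix all other attributes. Call the resulting examples $x^\omega$, $\omega\in\{0,1\}^m$. Suppose that $\Lambda$ is a sum of terms, none of which involves all $m$ groups. Then $\omega\mapsto\operatorname{sgn}\Lambda(x^\omega)$ is neither $(-1)^{|\omega|}$ nor its negation.*

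**Proof:** Each term ignores some coordinate of $\omega$, so $\sum_\omega(-1)^{|\omega|}\Lambda(x^\omega)=0$. Under either sign pattern, the summands would all be nonnegative or all be nonpositive, and at least half would be nonzero. □

We use two standard facts about the signs of the functions in a real vector space of dimension $v$, a class of VC dimension at most $v$.

- On $N$ points, the class has at most $(N+1)^v$ restrictions (Sauer, 1972).
- For every distribution $\nu$ and $0<\delta<1$, it has a $\delta$-net in $L^2(\nu)$ of size $(2/\delta)^{O(v)}$ (Dudley, 1978).

### 2.2 Naive Bayes, TAN and Other Sparse Structures

The terms in (1) are not arbitrary, because both conditional distributions must sum to one.

**Definition 3** *A term $g_i(x_i,x_{pa(i)})$ is two-sided if, for every assignment to the parents, it either vanishes for all $x_i$ or takes both a positive and a negative value.*

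Two-sidedness is all that normalization requires. A similar argument is used by Varando et al. (2015).

**Lemma 2** *For any acyclic structure, constant $c$ and two-sided terms $g_i$, the score $c+\sum_i g_i$ is the log-odds of an ANB with that structure.*

**Proof:** Fix $i$ and a parent assignment $z$. We need a positive distribution $q$ on the values of $A_i$ with $\sum_a q(a)e^{g_i(a,z)}=1$. If $g_i(\cdot,z)=0$, any $q$ will do. Otherwise the sum exceeds 1 when $q$ is concentrated near a value where $g_i>0$. It is below 1 when $q$ is concentrated near a value where $g_i<0$. A mixture of these two distributions gives equality.

Put $p(a\mid z,-)=q(a)$ and $p(a\mid z,+)=q(a)e^{g_i(a,z)}$, and take prior odds $e^c$. □

A function of one attribute becomes two-sided when its average is subtracted. Thus Naive Bayes represents every function of degree 1, as is known. For higher degree, we count the interactions that a structure can reach.

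**Definition 4** *A sum of terms covers a set $S$ of attributes if $S$ is contained in the attribute set of a single term. An ANB covers $S$ if $S$ lies within one family.*

For the rest of this subsection the attributes are binary. We identify an example with the set $X$ of attributes equal to 1.

**Lemma 3** *Fix $d\ge2$, $\lambda>0$ and $M\ge d$. Let $X$ contain each attribute independently with probability $\lambda/n$. Give each $d$-set $S$ an independent standard normal weight $w_S$, and let*
$$f_w(X)=\operatorname{sgn}\sum_{S\subseteq X}w_S.$$
*With probability $1-o(1)$ over $w$, the following holds for all $K$ and all sums of terms $\Lambda$ that cover at most $K$ sets of size $d$:*
$$\Big|\mathbb E_X\big[f_w(X)\operatorname{sgn}\Lambda(X)\,\mathbf 1\{d\le|X|\le M\}\big]\Big|\le n^{-1/4}+2K(\lambda/n)^d.$$

**Proof:** Fix a function $h$ of degree at most $d-1$, and let
$$Z=\mathbb E_X[f_w\,h\,\mathbf 1\{d\le|X|\le M\}].$$
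By symmetry, $\mathbb E_wZ=0$. Changing one weight $w_S$ changes $Z$ by at most $2\Pr[S\subseteq X]=2(\lambda/n)^d$. The bounded differences inequality (McDiarmid, 1989) gives
$$\Pr_w\big[|Z|>n^{-1/4}\big]\le2\exp\big(-n^{d-1/2}/(2\lambda^{2d})\big).$$
Scores of degree at most $d-1$ form a space of dimension $O(n^{d-1})$. Their signs therefore have $\exp(O(n^{d-1}\log n))$ restrictions to the sets of size at most $M$. By a union bound, with probability $1-o(1)$ we have $|Z|\le n^{-1/4}$ for all such $h$.

Now expand $\Lambda$ as a multilinear polynomial, $\Lambda(X)=\sum_{T\subseteq X}c_T$. The coefficient $c_T$ vanishes unless $T$ is covered. If $X$ contains no covered $d$-set, only sets with $|T|<d$ contribute. So $\operatorname{sgn}\Lambda$ agrees with a function of degree at most $d-1$, except with probability $K(\lambda/n)^d$. The bound follows. □

**Theorem 1** *Fix $d\ge2$ and $\gamma>0$. There is $c>0$ such that, for all large $n$, some function of degree at most $d$ and some product distribution on $n$ binary attributes force error at least $1/2-\gamma$ on every ANB that covers at most $cn^d$ sets of size $d$.*

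**Proof:** In Lemma 3, $|X|$ converges to a Poisson variable with mean $\lambda$. Choose an integer $\lambda$, and then $M$, so that $\Pr[d\le|X|\le M]\ge1-\gamma/2$ for large $n$. Take $w$ as in the lemma. The error on $f_w$ is at least
$$\tfrac12\big(1-\gamma/2-n^{-1/4}-2c\lambda^d\big).$$
It suffices to take $c=\gamma/(2\lambda^d)$. □

**Corollary 1** *(a) If $d\ge2$ and $k=o(n^{1-1/d})$, then $\mathcal E_d(n,k)\to1/2$.*

*(b) If only networks without V-structures are allowed, the same conclusion holds for every $k=o(n)$.*

**Proof:** For (a), a $k$-ANB covers at most $n(k+1)^d=o(n^d)$ sets of size $d$. For (b), every covered pair is an arc, so at most $nk=o(n^2)$ pairs are covered. Apply Theorem 1, with degree 2 in case (b). □

Part (b) includes TAN and its decomposable extensions. Part (a) leaves room for a much better result, because the parents of one node contain about $k^d$ sets of size $d$. The difficulty is that a nonzero term depending only on the parents is never two-sided.

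### 2.3 Guarantee for General Augmented Naive Bayes

A classical device turns any factor into a table by adding a child that is clamped to one value (Pearl, 1988). We cannot add attributes, and the attributes we have may take any of their values. We therefore borrow the gambler's doubling strategy. A two-sided term acts as a bet, and later nodes recover the losses of earlier ones.

**Lemma 4** *Let $u$ be any real function of a set $F$ of attributes. Let $c_1,\dots,c_L$ be distinct attributes outside $F$, and declare one value of each to be losing. Give $c_j$ the parents $F\cup\{c_1,\dots,c_{j-1}\}$. Then there are two-sided terms at $c_1,\dots,c_L$ whose sum equals $u(x_F)$, unless all $L$ attributes take their losing values.*

**Proof:** Define
$$g_{c_j}=\begin{cases}0&\text{if one of }c_1,\dots,c_{j-1}\text{ does not lose},\\ 2^{j-1}u&\text{if }c_1,\dots,c_{j-1}\text{ lose and }c_j\text{ does not},\\ -2^{j-1}u&\text{if }c_1,\dots,c_j\text{ all lose}.\end{cases}$$
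With the parents fixed, this term is either identically zero or takes both signs. If $c_j$ is the first attribute that does not lose, the sum is $-(2^{j-1}-1)u+2^{j-1}u=u$. □

We call $c_1,\dots,c_L$ a *chain* for $u$. Table 1 shows a chain of length 3.

*Table 1. The terms of a chain of length 3.*

| First attribute that does not lose | $g_{c_1}$ | $g_{c_2}$ | $g_{c_3}$ | Sum |
|---|---|---|---|---|
| $c_1$ | $u$ | $0$ | $0$ | $u$ |
| $c_2$ | $-u$ | $2u$ | $0$ | $u$ |
| $c_3$ | $-u$ | $-2u$ | $4u$ | $u$ |
| none | $-u$ | $-2u$ | $-4u$ | $-7u$ |

The attributes of a chain may themselves matter to the target, since their own interactions can be passed to later chains. Only the last few attributes have nowhere to pass them. Put
$$L=\lceil2\log_2n\rceil,\qquad k_0=4(d+1)(Ln^{d-1})^{1/d}.$$
For $k_0\le k\le n$, put
$$b=\lfloor k/(d+1)\rfloor,\qquad t=L\lceil n/b\rceil^{d-1}=O\big((n/k)^{d-1}\log n\big).$$
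Since $b\ge2(Ln^{d-1})^{1/d}$, we have
$$L\le t\le L(2n/b)^{d-1}\le b/2.\tag{2}$$

The next theorem reproduces the log-odds itself and needs no independence.

**Theorem 2** *Let $d\ge2$ and $k_0\le k\le n$. Let $P$ be a score of degree at most $d$ that does not depend on some set $D$ of $t$ attributes. Then for every distribution $\nu$ on examples there is a $k$-ANB with*
$$\Pr_{x\sim\nu}[\Lambda(x)=P(x)]\ge1-1/n.$$
*Its structure depends only on $n$, $k$, $d$ and $D$.*

**Proof:** Split the attributes outside $D$ into blocks $B_1,\dots,B_r$, with $|B_1|\le b$ and $|B_j|=b$ for $j\ge2$. Then $r\le\lceil n/b\rceil$. Put $B_{r+1}=D$.

Substituting fixed values for $D$ in each term of $P$, we may assume that no term involves $D$. Each term meets at most $d$ blocks. Grouping terms gives
$$P=\sum_{J}u_J,$$
where $J$ ranges over the tuples $1\le j_1\le\dots\le j_d\le r$, and $u_J$ depends only on $B_{j_1}\cup\dots\cup B_{j_d}$.

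For each $j$, at most $\lceil n/b\rceil^{d-1}$ tuples have $j_d=j$. By (2), the block $B_{j+1}$ has at least $t$ attributes. We can therefore give each of these tuples its own chain of length $L$ inside $B_{j+1}$. An attribute that belongs to no chain gets no parents and the term 0.

Every arc goes to a later block or forward along a chain, so the graph is acyclic. Each attribute belongs to at most one chain, so it has at most $db+L-1\le k$ parents. By Lemmas 2 and 4, the terms define an ANB. Its log-odds equals $P(x)$ unless some chain loses at all of its attributes.

Finally, choose the losing values independently and uniformly at random. For a fixed $x$, a given chain loses throughout with probability at most $2^{-L}$. The chains are disjoint, so there are at most $n$ of them. Hence $\Lambda(x)\ne P(x)$ with probability at most $n2^{-L}\le1/n$. Averaging over $\nu$ gives a suitable choice of losing values. □

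Under a product distribution, we can make $t$ attributes irrelevant at small cost. Let $\mathrm{AS}_d(m)$ be the maximum average sensitivity
$$\sum_{j=1}^m\Pr_\omega[h(\omega)\ne h(\omega\oplus e_j)]$$
of a function $h$ of degree at most $d$ on $m$ uniform bits. Kane (2014) proved that
$$\mathrm{AS}_d(m)\le\sqrt m\,(\log m)^{O(d\log d)}\,2^{O(d^2\log d)}.\tag{3}$$
A recent preprint (OpenAI, 2026) gives $\mathrm{AS}_d(m)\le8d\sqrt m$. We pass from single bits to sets of attributes by the grouping argument of Peres (2004), which Diakonikolas et al. (2014a) extended to higher degree.

**Theorem 3** *Let $d\ge2$, $k_0\le k\le n$ and $m=\lfloor n/t\rfloor$. Then*
$$\mathcal E_d(n,k)\le\frac{\mathrm{AS}_d(m)}m+\frac1n\le\sqrt{\frac{n^{d-2}}{k^{d-1}}}\;(\log n)^{O(1)}.$$

**Proof:** Let $f=\operatorname{sgn}P$, where $P$ has degree at most $d$, and let $\mu$ be a product distribution. Take disjoint sets $D_1,\dots,D_m$ of $t$ attributes each. Draw $x$ and $y$ independently from $\mu$. For $\omega\in\{0,1\}^m$, let $x^\omega$ agree with $y$ on the sets $D_j$ with $\omega_j=1$, and with $x$ elsewhere.

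For fixed $x$ and $y$, the function $\omega\mapsto f(x^\omega)$ has degree at most $d$. Hence
$$\sum_{j=1}^m\Pr_{x,y,\omega}[f(x^\omega)\ne f(x^{\omega\oplus e_j})]\le\mathrm{AS}_d(m).$$
For fixed $\omega$ and $j$, the pair $(x^\omega,x^{\omega\oplus e_j})$ consists of a sample from $\mu$ and the same sample with $D_j$ redrawn. So there are an index $j$ and an assignment $a$ to $D_j$ such that overwriting $D_j$ by $a$ changes $f$ with probability at most $\mathrm{AS}_d(m)/m$.

Substitute $a$ into $P$ and apply Theorem 2 with $D=D_j$ and $\nu=\mu$. This proves the first inequality. The second follows from (3) and $1/m=O(n^{d-2}\log n/k^{d-1})$. The term $1/n$ is absorbed because $k\le n$. □

With the bound $8d\sqrt m$ in place of (3), the factor $(\log n)^{O(1)}$ becomes $O(\sqrt{\log n})$. Nothing else in this paper uses that bound.

### 2.4 Limits of General Augmented Naive Bayes

The error in Theorem 3 comes from discarding the last attributes of the network. We now show that acyclicity makes a loss of nearly this size unavoidable.

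**Theorem 4** *Fix $d\ge2$. For $n^{1-1/d}\le k\le n/4$,*
$$\mathcal E_d(n,k)=\Omega\Big(\sqrt{n^{d-2}/k^{d-1}}\Big).$$
*One function on four-valued attributes, with one product distribution, gives this bound for all such $k$.*

**Proof:** Let $A_i=(s_i,z_i)$, where $s_i$ is a uniform sign and $z_i\in\{0,1\}$ equals 1 with probability $1/n$. All these variables are independent. Write an example as $(s,X)$, with $X=\{i:z_i=1\}$.

Let $q$ be the polynomial of degree $d-1$ with $q(j)=(-1)^j$ for $0\le j\le d-1$. Let $\sigma(s)=\frac12+\sum_is_i$, and put
$$f(s,X)=\operatorname{sgn}\big(q(|X|)\,\sigma(s)\big).$$
This function has degree at most $d$. It equals $(-1)^{|X|}\operatorname{sgn}\sigma(s)$ when $|X|<d$.

Consider a $k$-ANB with error $\varepsilon$. Let $D$ consist of the last $\tau$ attributes in a topological order, where
$$\tau=\big\lfloor\tfrac12(n/2k)^{d-1}\big\rfloor.$$
The range of $k$ gives $1\le\tau\le n/2$ and $\tau\ge\frac14(n/2k)^{d-1}$.

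Choose $s$ uniformly, and obtain $s'$ by reversing its signs on $D$. Independently, choose a uniformly random ordered set $T$ of $d-1$ attributes outside $D$. We examine the $2^d$ examples
$$(s,U),\quad(s',U)\qquad(U\subseteq T).\tag{4}$$

*With probability at least $1/2$, no family both meets $D$ and contains $T$.* Only the families of nodes in $D$ meet $D$. Each contains $T$ with probability at most $(k/(n-\tau))^{d-1}\le(2k/n)^{d-1}$. A union bound over the $\tau$ nodes proves the claim.

*With probability $\Omega(\sqrt{\tau/n})$, $\sigma(s)$ and $\sigma(s')$ have opposite signs.* Let $a=\sum_{i\in D}s_i$ and $r=\sum_{i\notin D}s_i$. The signs are opposite when $|a|>|r+\frac12|$. Put $\ell=\max(1,\sqrt\tau/2)$. Since $a$ is an integer with $\mathbb Ea^2=\tau$ and $\mathbb Ea^4\le3\tau^2$, the Paley–Zygmund inequality gives $\Pr[|a|\ge\ell]\ge3/16$. At least $\ell/2$ possible values of $r$ satisfy $|r+\frac12|<\ell$. Each has absolute value at most $2\sqrt{n-\tau}$, and so has probability $\Omega(n^{-1/2})$. As $a$ and $r$ are independent, the claim follows.

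The two events are independent. When both occur, $f$ is a $d$-XOR on (4), with groups $D$ and the single attributes of $T$. By Lemma 1, the network then misclassifies one of these examples.

It remains to compare (4) with the distribution of examples. In each of the $2^d$ positions, the sign vector is uniform, and $U$ is an independent uniform $j$-subset of the complement of $D$, for some $j<d$. A particular $U$ has probability $1/\binom{n-\tau}{j}\le(2d/n)^j$, whereas $\Pr[X=U]\ge n^{-j}/4$. Each position is thus misclassified with probability at most $4(2d)^{d-1}\varepsilon$. Therefore
$$2^{d+2}(2d)^{d-1}\varepsilon=\Omega\big(\sqrt{\tau/n}\big),$$
which is the stated bound. □

Corollary 1 and Theorems 3 and 4 together give our main result.

**Corollary 2** *Fix $d\ge2$. The worst-case error over product distributions satisfies*
$$\mathcal E_d(n,k)=\tfrac12-o(1)\qquad\text{if }k=o(n^{1-1/d}).$$
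*If $k_0\le k\le n/4$, where $k_0=\Theta((n^{d-1}\log n)^{1/d})$, then*
$$\Omega\Big(\sqrt{n^{d-2}/k^{d-1}}\Big)\le\mathcal E_d(n,k)\le\sqrt{n^{d-2}/k^{d-1}}\;(\log n)^{O(1)}.$$

For quadratic targets, the error is nearly $1/2$ when $k=o(\sqrt n)$, and about $1/\sqrt k$ once $k$ exceeds a constant times $\sqrt{n\log n}$.

Theorems 1 and 4 use attributes with rare values. One might hope that few parents suffice for uniform binary attributes. The next theorem shows that the required exponent still tends to 1 as the degree grows. Diakonikolas et al. (2014b) used random polynomials as hard targets for approximators with small weights. Here the tables are unrestricted and have far more entries than the target has coefficients, so we count networks only through their behaviour near a single example.

**Theorem 5** *Fix integers $d\ge2$ and $r\ge1$, and a number $0<\alpha<(d-1)/(d+r+d/r)$. For large $n$, some function of degree at most $d$ on $n$ uniform binary attributes forces error at least $9^{-d}/5$ on every ANB with at most $n^\alpha$ parents per node. In particular, $r=\lceil\sqrt d\rceil$ allows $\alpha=(\sqrt d-1)/(\sqrt d+1)$.*

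**Proof:** Let the values be $\pm1$. Write $\chi_S=\prod_{i\in S}x_i$ and $\hat h(S)=\mathbb E[h\chi_S]$. Below, $S$ ranges over the $N=\binom nd$ sets of size $d$. We shall find signs $w_S$ such that every classifier $h$ in question satisfies
$$\sum_Sw_S\hat h(S)\le o(\sqrt N).\tag{5}$$

This suffices. Put $Q=\sum_Sw_S\chi_S$ and $f=\operatorname{sgn}Q$. Bonami's inequality $\|Q\|_4\le3^{d/2}\|Q\|_2$ (O'Donnell, 2014, Chapter 9) and Hölder's inequality give $\mathbb E|Q|\ge3^{-d}\sqrt N$. If $h$ has error $\varepsilon$, then
$$(3^{-d}-o(1))\sqrt N\le\mathbb E[(f-h)Q]\le2\sqrt{\varepsilon N}.$$
Hence $\varepsilon\ge9^{-d}/4-o(1)$.

*Step 1: a random set that meets every family in few attributes.* Put $\kappa=\lfloor n^\alpha\rfloor+1$, $m=\lfloor n\kappa^{-1-1/r}/\log n\rfloor$ and $\theta=m/n$. Since $\alpha(1+1/r)<1$, we have $m\to\infty$.

Fix a structure, and let $J$ be a uniform $m$-set of attributes. Obtain $J'$ from $J$ by deleting every attribute that lies in a family with more than $r$ members in $J$. Each family then has at most $r$ members in $J'$. Also,
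$$\mathbb E|J\setminus J'|\le(r+1)\,n\binom{\kappa}{r+1}\theta^{r+1}\le n(\kappa\theta)^{r+1}.$$
Let $\pi=\Pr[S\subseteq J]=\Theta(\theta^d)$, and define $\beta_S\in[0,1]$ by $\Pr[S\subseteq J']=\pi(1-\beta_S)$. The average of $\beta_S$ is the probability that a random $d$-subset of $J$ is not contained in $J'$. Thus
$$\frac1N\sum_S\beta_S\le\frac dm\,\mathbb E|J\setminus J'|\le d\kappa^{r+1}\theta^r=o(1).\tag{6}$$

*Step 2: local coefficients.* For an example $x$ and a real function $h$, let $h_{J,x}$ be $h$ with the attributes outside $J'$ frozen at their values in $x$. Define the vector
$$\phi_{x,h}(S)=\mathbb E_J\big[\widehat{h_{J,x}}(S)\big],$$
which is linear in $h$. Let $\nu_x$ be the distribution obtained from $x$ by choosing $J$ and redrawing the attributes in $J'$.

The coefficient $\widehat{h_{J,x}}(S)$ vanishes unless $S\subseteq J'$. Cauchy–Schwarz and Parseval's identity therefore give
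$$\|\phi_{x,h}\|_2^2\le\pi\,\mathbb E_J\sum_S\widehat{h_{J,x}}(S)^2\le\pi\,\|h\|_{L^2(\nu_x)}^2.\tag{7}$$
Averaging over uniform $x$ gives
$$\mathbb E_x\,\phi_{x,h}(S)=\pi(1-\beta_S)\hat h(S).\tag{8}$$

*Step 3: there are few local behaviours.* Expand $\Lambda(y)$ as a multilinear polynomial in the indicators $\mathbf 1\{y_i\ne x_i\}$. Every monomial lies within a family. Those with more than $r$ variables vanish on the support of $\nu_x$. On that support, $\Lambda$ thus belongs to a vector space of dimension at most $v=n(\kappa+1)^r$, which depends only on $x$ and the structure.

The corresponding classifiers have an $n^{-d}$-net in $L^2(\nu_x)$ of size $\exp(O(v\log n))$. The number of choices of $x$ and the structure is also $\exp(O(v\log n))$.

Choose the signs $w_S$ independently and uniformly. For each member $h$ of each net, (7) and Hoeffding's inequality give
$$\Pr_w[\langle w,\phi_{x,h}\rangle>a]\le e^{-a^2/(2\pi)}\qquad(a>0).$$
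By (7) again, replacing a classifier by its nearest net member changes the inner product by at most $\sqrt{N\pi}\,n^{-d}\le\sqrt\pi$. A union bound now yields one $w$ for which
$$\langle w,\phi_{x,h}\rangle\le O\big(\sqrt{\pi v\log n}\big)$$
for all structures, all their classifiers $h$, and all $x$. By (8),
$$\sum_Sw_S(1-\beta_S)\hat h(S)\le O\Big(\sqrt{v\log n/\pi}\Big)=n^{(1+\alpha(d+r+d/r))/2+o(1)}=o(\sqrt N).$$
The remaining sum $\sum_Sw_S\beta_S\hat h(S)$ is at most $(\sum_S\beta_S^2)^{1/2}$, which is $o(\sqrt N)$ by (6). This proves (5). □

Attribute selection (Langley & Sage, 1994) and the addition of arcs are the two usual ways of improving Naive Bayes. They can work sharply against each other.

**Corollary 3** *Fix $0<\eta<1$. There is $c>0$ such that, for large $m$, some function of $m$ uniform binary attributes has both properties below.*

*(a) Every ANB on these attributes with at most $m^{1-\eta}$ parents per node has error at least $c$.*

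*(b) If $m^{O(1)}$ independent, uniform and irrelevant binary attributes are added, some ANB with $O(\log m)$ parents per node has error at most $1/m$.*

**Proof:** Apply Theorem 5 with $d$ large enough. This gives (a) for a function $\operatorname{sgn}Q$, where $Q$ has at most $m^d$ monomials. For (b), give each monomial its own chain of $\lceil(d+1)\log_2m\rceil$ new attributes, and use Lemmas 2 and 4. The probability that some chain loses throughout is at most $m^d\,m^{-(d+1)}=1/m$. □

The network in (b) has tables of polynomial total size. Once the irrelevant attributes are deleted, comparable accuracy requires a table with more than $2^{m^{1-\eta}}$ rows.

### 2.5 Noisy Attributes

With noise, the assumption on the degree of the target can be dropped. Let $f$ be any nominal function. Draw $y$ from a product distribution $\mu$, and let the class be $f(y)$. The classifier sees a copy $x$ of $y$ in which each attribute, independently, is kept with probability $\rho$ and is otherwise redrawn from its marginal.

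**Definition 5** *The excess error of a classifier is its error minus the Bayes error. Let $\mathcal R_\rho(n,k)$ be the supremum, over all product distributions and all nominal functions on $n$ attributes, of the smallest excess error of a $k$-ANB.*

**Theorem 6** *Fix $d\ge1$, $0<\rho<1$ and $1-\frac1d<\alpha<1-\frac1{d+1}$. Then*
$$\frac{\rho^{d+1}}{22\,(d+1)!}-o(1)\le\mathcal R_\rho(n,\lfloor n^\alpha\rfloor)\le\rho^{d+1}+o(1).$$

**Proof:** Let $\eta(x)=\mathbb E[f(y)\mid x]$. The excess error of a classifier $h$ is $\frac12\mathbb E[|\eta|-h\eta]$, and the integrand is nonnegative. The pair $(x,y)$ is exchangeable. So $x$ has distribution $\mu$, and given $x$, the example $y$ is a noisy copy of $x$.

For the upper bound, take the orthogonal Efron–Stein decomposition $f=\sum_Sf_S$, in which $f_S$ depends only on the attributes in $S$. Then $\eta=\sum_S\rho^{|S|}f_S$ (O'Donnell, 2014, Chapter 8). The score $P=\sum_{|S|\le d}\rho^{|S|}f_S$ has degree at most $d$, and $\|\eta-P\|_2\le\rho^{d+1}$.

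Wherever $\operatorname{sgn}P\ne\operatorname{sgn}\eta$, we have $|\eta|\le|\eta-P|$. So $\operatorname{sgn}P$ has excess error at most $\rho^{d+1}$. If $d=1$, Naive Bayes represents it. If $d\ge2$, Theorem 3 approximates it with error $o(1)$.

For the lower bound, use the attributes $(s,X)$ and the distribution of Theorem 4. Give each $(d+1)$-set $X$ an independent standard normal weight $w_X$, and put
$$f(s,X)=\begin{cases}\operatorname{sgn}w_X&\text{if }|X|=d+1,\\ \prod_is_i&\text{otherwise.}\end{cases}$$
Let $K(X,Y)$ be the probability that noise turns $X$ into $Y$. For $|X|=d+1$,
$$\eta(s,X)=\sum_{|Y|=d+1}K(X,Y)\operatorname{sgn}w_Y.$$
Indeed, a set $Y$ of any other size requires some attribute to be redrawn, and then the product of the signs has mean zero.

The coefficient $K(X,X)$ has the same value $K_0\ge\rho^{d+1}/4$ for all such $X$. Every other coefficient is at most $1/n$, since $Y$ contains an attribute outside $X$. The coefficients sum to at most 1, so
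$$\mathbb E_w(\eta-K_0\operatorname{sgn}w_X)^2\le1/n.$$

Write $I=\mathbf 1\{|X|=d+1\}$. By Markov's inequality, we can fix $w$ so that $\mathbb E[I\,|\eta-K_0\operatorname{sgn}w_X|]=o(1)$ and Lemma 3 holds with degree $d+1$, $\lambda=1$ and $M=d+1$.

For each fixed $s$, the log-odds of a $\lfloor n^\alpha\rfloor$-ANB covers at most $n(n^\alpha+1)^{d+1}=o(n^{d+1})$ sets of size $d+1$. Its classifier $h$ therefore satisfies $\mathbb E[I\,h\operatorname{sgn}w_X]=o(1)$. Its excess error is at least
$$\tfrac12\mathbb E[I(|\eta|-h\eta)]\ge\tfrac12K_0\Pr[|X|=d+1]-o(1).$$
The probability tends to $1/(e\,(d+1)!)$, and $8e<22$. □

Up to constants depending on $d$, the worst-case excess error thus gains one factor of $\rho$ each time the exponent of the number of parents passes $1/2,\ 2/3,\ 3/4,\dots$

## 3. Conclusions

The XOR bound says that a target of order $d$ needs at least $d-1$ parents. We have determined, up to a logarithmic factor, how many parents are enough to approximate every target of fixed degree $d\ge2$ under every product distribution. The answer is $n^{1-1/d}$. Above this threshold, and up to $k=n/4$, the worst-case error is $\sqrt{n^{d-2}/k^{d-1}}$ within a polylogarithmic factor. The threshold is set by the number of interactions that $n$ families can cover, and the remaining error is set by acyclicity. Without V-structures, linearly many parents are needed.

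Some gaps remain. We have not determined the error between $n^{1-1/d}$ and $k_0$, or removed the logarithmic factor above $k_0$. For uniform binary attributes, Theorems 3 and 5 place the threshold exponent between $(\sqrt d-1)/(\sqrt d+1)$ and $1-1/d$, and we have not found its exact value. Finally, our tables are chosen for classification and need not resemble the class-conditional frequencies. Whether a standard discriminative training method finds such networks is open.
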